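# A short martingale proof for nonlinear spiked covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wu and Fan determined the outlier eigenvalues and singular vectors of a spiked sample covariance matrix whose samples have arbitrarily dependent coordinates, subject to concentration of quadratic forms. Their proof rests on a fluctuation averaging expansion, as do the later local laws for this model. We give a short proof of their theorem, with the same error $N^{-1/2+o(1)}$ and slightly weaker hypotheses. We pass from the deterministic equivalent to the resolvent by inserting the samples one at a time. One martingale estimate controls this process while the Schatten 4-norm of the resolvent stays small, and a deterministic inequality shows that it does stay small. The outliers then follow from interlacing and a residue. We also derive the theorem on signal propagation in deep random networks.

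## 1 Introduction

Let $g_1,\dots,g_N\in\mathbb R^n$ be independent random vectors with common second moment $\Sigma$, where $n\asymp N$, and let $K=N^{-1}\sum_k g_kg_k^\top$. An isolated eigenvalue of $\Sigma$ may produce an isolated eigenvalue of $K$, whose eigenvector retains part of the signal. This is classical when $g_k$ is a linear image of a vector with independent coordinates [BBP05, BY12]. The features computed by a neural network (NN) do not have that form.

Wang, Wu and Fan [WWF24, Theorem 12] showed that the classical formulas persist when the quadratic forms of $g_k$ concentrate. All their results on the conjugate kernel (CK) of an NN are deduced from this theorem. Its proof has two difficulties.

- **Estimates in the spectral gaps.** Excluding stray eigenvalues requires a very accurate estimate of the resolvent trace. In [WWF24] this comes from a high-moment expansion over minors of arbitrary fixed order, used within three successive analyses of a self-consistent equation.
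- **Dependence between spike and bulk.** The spike coordinates of $g_k$ are not independent of the others. In [WWF24] this is handled by repeating the analysis for generalized resolvents and locating the roots of a determinantal master equation.

We show that one estimate, proved by revealing the samples in order, resolves both.

### 1.1 Our Contributions

- **A resolvent estimate without fluctuation averaging.** Proposition 8 gives the absence of outliers and the deterministic equivalent together. It follows from two lemmas, which use the Sherman–Morrison formula, Nevanlinna's representation, and the inequalities of Burkholder, Grönwall and Jensen. No expansion over minors or stability analysis is needed.
- **The spiked covariance theorem at full strength.** Theorem 4 contains all three parts of [WWF24, Theorem 12], with their rates and probability bounds. The proof uses no master equation and no lemma of [WWF24].
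- **Signal propagation in deep random NNs.** Our argument allows uncentered samples and includes the spectral point $0$. The derivation of the NN theorem therefore needs neither the centering step nor the small-ball estimate of [WWF24].

The only inputs from random matrix theory are the classical facts about the Marchenko–Pastur law stated in Appendix A.2.

### 1.2 Related Works

**Resolvents under dependent coordinates.** Deterministic equivalents off the positive real axis are proved in [Cho22] for concentrated vectors, and in [SD26] for linear models with four moments. Outliers lie on that axis. For the present model, estimates at a fixed distance from the spectrum appear in [WWF24] and [FMPW26, Theorem 2.10]. The papers [FMPW26, MM26] also prove local laws inside the spectrum, which we do not attempt. These three works all use fluctuation averaging.

**Adding one sample at a time.** Successive rank-one updates and the method of characteristics go back to [MP67]. The closest precedent for our interpolation is the martingale argument of Cheng and Montanari [CM24] for ridge regression, where the spectral argument is negative. See also [Che26]. Stopping times along characteristics are used for Dyson Brownian motion and Wigner matrices in [HL19, vSW19], and rank-one barrier arguments control extreme eigenvalues in [SV13, CT18]. What we add is a way to run the interpolation inside any spectral gap, through Lemma 9(b). That inequality adapts the device of Bai and Silverstein [BS98] of comparing imaginary parts at several heights.

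**Outliers and eigenvectors.** Extracting overlaps by contour integration is standard [BKYY16], and Noiry [Noi21] reads them from the spectral measure in the spike direction. From [WWF24] we keep the idea of appending a column with a large diagonal shift, and the routine argument for Lemma 6. The linearization in Appendix D follows [FW20, WZ24, WWF24].

## 2 Results for neural network models

Let $\gamma>0$, and let $\nu$ be a compactly supported probability measure on $[0,\infty)$. We attach to $(\gamma,\nu)$ the deformed Marchenko–Pastur law $\rho_\gamma^{\rm MP}\boxtimes\nu$ and the functions

$$z(s)=-\frac1s+\gamma\int\frac{\lambda\,d\nu(\lambda)}{1+\lambda s},\qquad \varphi(s)=-\frac{s\,z'(s)}{z(s)}.\tag{2.1}$$

Here $s$ lies outside $\mathcal T=\{0\}\cup\{-1/\lambda:0\ne\lambda\in\operatorname{supp}\nu\}$.

**Definition 1.** Let $\lambda_1,\dots,\lambda_r$ be distinct positive numbers outside $\operatorname{supp}\nu$, where $r\ge0$. A sequence of positive semidefinite matrices $V\in\mathbb R^{n\times n}$ is *spiked, with bulk $\nu$ and spikes $\lambda_1,\dots,\lambda_r$*, if its eigenvalues can be labelled so that

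$$\lambda_i(V)\to\lambda_i\ \ (i\le r),\qquad \frac1{n-r}\sum_{j>r}\delta_{\lambda_j(V)}\to\nu\text{ weakly},\qquad \max_{j>r}\operatorname{dist}(\lambda_j(V),\operatorname{supp}\nu)\to0.$$

For an input $X_0\in\mathbb R^{d_0\times n}$ and a fixed depth $L$, put $X_\ell=d_\ell^{-1/2}\sigma(W_\ell X_{\ell-1})\in\mathbb R^{d_\ell\times n}$ for $1\le\ell\le L$. The CK matrices are $K_\ell=X_\ell^\top X_\ell$.

**Assumption 1.**

(a) $n/d_\ell\to\gamma_\ell\in(0,\infty)$ for each $\ell$. The weights have i.i.d. $\mathcal N(0,1)$ entries, and $X_0,W_1,\dots,W_L$ are independent as sequences indexed by $n$.

(b) Almost surely, $K_0$ is spiked with bulk $\mu_0$ and spikes $\lambda_{1,0},\dots,\lambda_{r,0}$, and $\max_{a,b}|(K_0-I)_{ab}|=o(n^{-1/3})$.

(c) $\sigma$ is twice differentiable with bounded $\sigma'$ and $\sigma''$. For $\xi\sim\mathcal N(0,1)$, we have $\mathbb E\sigma(\xi)=\mathbb E\sigma''(\xi)=0$, $\mathbb E\sigma(\xi)^2=1$ and $b_\sigma:=\mathbb E\sigma'(\xi)\ne0$.

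Let $\nu_{\ell-1}$ be the image of $\mu_{\ell-1}$ under $x\mapsto b_\sigma^2x+1-b_\sigma^2$. Let $\mu_\ell,z_\ell,\varphi_\ell$ be the law and functions attached to $(\gamma_\ell,\nu_{\ell-1})$. Starting from $\mathcal I_0=\{1,\dots,r\}$, define

$$s_{i,\ell-1}=\frac{-1}{b_\sigma^2\lambda_{i,\ell-1}+1-b_\sigma^2},\qquad \mathcal I_\ell=\{i\in\mathcal I_{\ell-1}:z_\ell'(s_{i,\ell-1})>0\},\qquad \lambda_{i,\ell}=z_\ell(s_{i,\ell-1}).$$

**Theorem 2** ([WWF24, Theorems 2 and 3]). *Under Assumption 1, the following hold for $1\le\ell\le L$.*

*(a) The recursion is well defined, and $\lambda_{i,\ell}>0$ and $\varphi_\ell(s_{i,\ell-1})>0$ for $i\in\mathcal I_\ell$.*

*(b) Almost surely, $K_\ell$ is spiked with bulk $\mu_\ell$ and spikes $\{\lambda_{i,\ell}:i\in\mathcal I_\ell\}$.*

*(c) Let $\hat v_{i,\ell}$ be a unit eigenvector of $K_\ell$ for the spike $i\in\mathcal I_\ell$. If $v$ is a unit vector and $(v,X_0)$ is independent of $W_1,\dots,W_\ell$, then*

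$$|v^\top\hat v_{i,\ell}|^2-|v^\top\hat v_{i,0}|^2\prod_{k=1}^\ell\varphi_k(s_{i,k-1})\to0\quad\text{a.s.}$$

*This includes the choice $v=\hat v_{j,0}$ for any $j\le r$.*

The Gaussian mixture and trained-network results of [WWF24] combine Theorems 2 and 4 with earlier work. We do not repeat those deductions.

## 3 Results for the nonlinear spiked covariance model

Let $G=N^{-1/2}[g_1,\dots,g_N]^\top\in\mathbb R^{N\times n}$ and $K=G^\top G$. An event holds *with high probability* (w.h.p.) if, for each fixed $D$, it fails with probability at most $N^{-D}$ for large $N$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le N^\kappa Y$ w.h.p. for each fixed $\kappa>0$. Here $X$ need only be defined on an event of high probability.

**Assumption 2.** The vectors $g_k$ are independent with $\mathbb Eg_kg_k^\top=\Sigma$, and the following hold for constants $c,C>0$.

(a) $c<n/N<C$ and $\|\Sigma\|<C$.

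(b) $\|K\|\le C$ w.h.p.

(c) Uniformly over $k$ and deterministic $A\in\mathbb C^{n\times n}$,
$$q_k(A):=g_k^\top Ag_k-\operatorname{Tr}\Sigma A\prec\|A\|_F.$$

(d) For each integer $p\ge1$ there is a constant $C_p$ with $\mathbb E\|g_k\|^p\le N^{C_p}$.

This is [WWF24, Assumption 5] without its conditions on $\mathbb Eg_k$ and on $g_j^\top Ag_k$ for $j\ne k$.

Let $\nu_N$ be the eigenvalue distribution of $\Sigma$. Let $\mu_N=\rho^{\rm MP}_{n/N}\boxtimes\nu_N$, with Stieltjes transform $m_N$ and companion transform $\tilde m_N$ (Appendix A.2).

**Theorem 3** (cf. [WWF24, Theorems 9 and 10]). *Let Assumption 2 hold and fix $\varepsilon>0$. W.h.p., all eigenvalues of $K$ lie in $\operatorname{supp}\mu_N+(-\varepsilon,\varepsilon)$. Uniformly over deterministic $A$ and over $|z|\le1/\varepsilon$ with $\operatorname{dist}(z,\operatorname{supp}\mu_N)\ge\varepsilon$,*

$$\operatorname{Tr}A\big[(K-zI)^{-1}-(-z\tilde m_N(z)\Sigma-zI)^{-1}\big]\prec\frac{\|A\|_F}{\sqrt N},\qquad \frac1n\operatorname{Tr}(K-zI)^{-1}-m_N(z)\prec\frac1N.$$

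**Assumption 3.** $n/N\to\gamma\in(0,\infty)$, and $\Sigma$ is spiked with bulk $\nu$ and spikes $\lambda_1,\dots,\lambda_r$.

Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $\Sigma$, labelled as its eigenvalues are. Attach $\mu,z,\varphi$ to $(\gamma,\nu)$, and attach $\mu_{N,0},z_{N,0},\varphi_{N,0}$ to

$$\gamma_{N,0}=\frac{n-r}N,\qquad \nu_{N,0}=\frac1{n-r}\sum_{j>r}\delta_{\lambda_j(\Sigma)}.$$

Put $\mathcal I=\{i\le r:z'(-1/\lambda_i)>0\}$. For $i\in\mathcal I$, put

$$x_i=z(-1/\lambda_i),\qquad x_{N,i}=z_{N,0}(-1/\lambda_i(\Sigma)),\qquad \varphi_{N,i}=\varphi_{N,0}(-1/\lambda_i(\Sigma)).$$

**Theorem 4** (main theorem, cf. [WWF24, Theorem 12]). *Let Assumptions 2 and 3 hold. For $i\in\mathcal I$, we have $x_{N,i}\to x_i>0$ and $\varphi_{N,i}\to\varphi(-1/\lambda_i)>0$. Moreover:*

*(a) For each sufficiently small fixed $\varepsilon>0$, w.h.p. the eigenvalues of $K$ outside $\operatorname{supp}\mu+(-\varepsilon,\varepsilon)$, counted with multiplicity, can be listed as $(\hat\lambda_i)_{i\in\mathcal I}$. They satisfy*
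$$\hat\lambda_i-x_{N,i}\prec N^{-1/2}.$$

*(b) Let $\hat v_i$ be a unit eigenvector of $K$ for $\hat\lambda_i$. Uniformly over deterministic unit vectors $v\in\mathbb R^n$,*
$$|v^\top\hat v_i|-\sqrt{\varphi_{N,i}}\,|v^\top v_i|\prec N^{-1/2}.$$
*Hence $|v_i^\top\hat v_i|^2\to\varphi(-1/\lambda_i)$ and $\max_{j\ne i}|v_j^\top\hat v_i|\to0$ almost surely.*

*(c) Let $u=N^{-1/2}(u_1,\dots,u_N)^\top$ be such that the vectors $(u_k,g_k)\in\mathbb R^{n+1}$ also satisfy Assumption 2, and put $w=\mathbb E[u_kg_k]$. If $\hat u_i$ is a unit eigenvector of $GG^\top$ for $\hat\lambda_i$, then*
$$|u^\top\hat u_i|-\frac{\sqrt{x_{N,i}\,\varphi_{N,i}}}{\lambda_i(\Sigma)}\,|w^\top v_i|\prec N^{-1/2}.$$

The statements in [WWF24] adjoin $\{0\}$ to $\operatorname{supp}\mu_N$ and $\operatorname{supp}\mu$, and assume $0\notin\operatorname{supp}\nu$. They follow from the statements above.

**Proof ideas.** Write the deterministic equivalent as $M=(\beta\Sigma-zI)^{-1}$, where $\beta=-z\tilde m_N(z)$. The matrices

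$$R_k=\Big(\frac1N\sum_{j\le k}g_jg_j^\top+\Big(1-\frac kN\Big)\beta\Sigma-zI\Big)^{-1}$$

lead from $R_0=M$ to $R_N=(K-zI)^{-1}$. To leading order, the mean change in one step is

$$\frac1N\Big(\beta-\frac1{1+N^{-1}\operatorname{Tr}\Sigma R_k}\Big)R_k\Sigma R_k.$$

The Marchenko–Pastur equation says that the scalar factor vanishes when $R_k=M$. So $R_k$ is nearly a martingale. Grönwall's inequality gives $\operatorname{Tr}(R_k-M)\prec1$ for as long as $\|R_k\|_4^4:=\operatorname{Tr}(R_k^*R_k)^2$ is $O(N)$ (Lemma 10).

Conversely, the trace controls this norm. At both $x+\mathrm i\eta$ and $x+2\mathrm i\eta$, Lemma 9 gives

$$\|R_k\|_4^4\le\eta^{-3}\operatorname{Im}\operatorname{Tr}\big[2R_k(x+\mathrm i\eta)-R_k(x+2\mathrm i\eta)\big].$$

For $x$ in a spectral gap, the right side is $O(N)+O_\prec(\eta^{-3})$. The two estimates therefore sustain each other when $\eta\gg N^{-1/3}$. An eigenvalue within $\eta$ of $x$ would force $\|R_N\|_4^4\gtrsim\eta^{-4}$, which is excluded when $\eta\ll N^{-1/4}$. We take $\eta=N^{-2/7}$.

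The argument tolerates an error $O(1/N)$ in the Marchenko–Pastur equation. In the spiked model we may thus compute $\beta$ from the bulk alone. Then $M$ has a simple pole at $x_{N,i}$, and its residue gives Theorem 4.

## References

[BBP05] J. Baik, G. Ben Arous and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 2005.

[BKYY16] A. Bloemendal, A. Knowles, H.-T. Yau and J. Yin. On the principal components of sample covariance matrices. *Probab. Theory Related Fields* 164, 2016.

[BS98] Z. D. Bai and J. W. Silverstein. No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *Ann. Probab.* 26, 1998.

[BS10] Z. D. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[Bur73] D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.* 1, 1973.

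[BY12] Z. D. Bai and J. Yao. On sample eigenvalues in a generalized spiked population model. *J. Multivariate Anal.* 106, 2012.

[Che26] C. Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.

[Cho22] C. Chouard. Quantitative deterministic equivalent of sample covariance matrices with a general dependence structure. arXiv:2211.13044.

[CM24] C. Cheng and A. Montanari. Dimension free ridge regression. *Ann. Statist.* 52, 2024. arXiv:2210.08571.

[CT18] D. Chafaï and K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields* 170, 2018.

[FMPW26] Z. Fan, R. Ma, E. Paquette and Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.

[FW20] Z. Fan and Z. Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. *NeurIPS*, 2020.

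[HL19] J. Huang and B. Landon. Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general β and potentials. *Probab. Theory Related Fields* 175, 2019.

[MM26] R. Ma and T. Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.

[MP67] V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mat. Sb.* 72, 1967.

[Noi21] N. Noiry. Spectral measures of spiked random matrices. *J. Theoret. Probab.* 34, 2021. arXiv:1903.11731.

[Pis86] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Lecture Notes in Math.* 1206, Springer, 1986.

[SC95] J. W. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54, 1995.

[SD26] T. Stark and N. Dörnemann. Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087.

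[SV13] N. Srivastava and R. Vershynin. Covariance estimation for distributions with 2+ε moments. *Ann. Probab.* 41, 2013.

[vSW19] P. von Soosten and S. Warzel. Random characteristics for Wigner matrices. *Electron. Commun. Probab.* 24, 2019. arXiv:1906.10677.

[WWF24] Z. Wang, D. Wu and Z. Fan. Nonlinear spiked covariance matrices and signal propagation in deep neural networks. arXiv:2402.10127.

[WZ24] Z. Wang and Y. Zhu. Deformed semicircle law and concentration of nonlinear random matrices for ultra-wide neural networks. *Ann. Appl. Probab.* 34, 2024.

## Organization of the Appendices

- Appendix A collects notation and standard facts.
- Appendix B proves the resolvent estimate and Theorem 3.
- Appendix C proves Theorem 4.
- Appendix D deduces Theorem 2.

## A Notation and background

Constants $C,c$ may change from line to line, and $N$ is always large. The operator, Frobenius and Schatten 4-norms of $n\times n$ matrices satisfy

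$$\|A\|\le\|A\|_4\le n^{1/4}\|A\|,\qquad \|A\|_F\le n^{1/4}\|A\|_4,\qquad \|ABA\|_F\le\|B\|\,\|A\|_4^2.$$

### A.1 Sums of quadratic forms

Let $\mathcal F_k$ be the σ-field generated by $g_1,\dots,g_k$.

**Lemma 5.** *Under Assumption 2, uniformly over $\mathcal F_{k-1}$-measurable matrices $B_k$ with $\|B_k\|_F\le1$,*
$$\max_{k\le N}|q_k(B_k)|\prec1,\qquad \max_{k\le N}\Big|\sum_{j\le k}q_j(B_j)\Big|\prec\sqrt N.$$

**Proof.** Fix $p\ge2$ and $\kappa>0$. For deterministic $B$ with $\|B\|_F\le1$, we have $|q_k(B)|\le N^{\kappa/2}$ w.h.p., and always $|q_k(B)|\le\|g_k\|^2+\|\Sigma\|_F$. Assumption 2(d) and Cauchy–Schwarz give $\|q_k(B)\|_{L^p}\le N^\kappa$. By conditioning on $\mathcal F_{k-1}$, the same bound holds for $q_k(B_k)$. These variables are martingale differences, so Burkholder's inequality [Bur73] gives

$$\Big\|\sum_{j\le k}q_j(B_j)\Big\|_{L^p}^2\le C_p\sum_{j\le k}\|q_j(B_j)\|_{L^p}^2\le C_pN^{1+2\kappa}.$$

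Apply Markov's inequality with large $p$ and a union bound over $k$. ∎

### A.2 Deformed Marchenko–Pastur law

Let $\mu=\rho_\gamma^{\rm MP}\boxtimes\nu$ and $\tilde\mu=\gamma\mu+(1-\gamma)\delta_0$. Both are compactly supported probability measures on $[0,\infty)$, and their supports agree away from $0$. Write $m(z)=\int(t-z)^{-1}d\mu(t)$, define $\tilde m$ likewise from $\tilde\mu$, and set

$$\beta(z)=1-\gamma-\gamma zm(z)=-z\tilde m(z)=\int\frac z{z-t}\,d\tilde\mu(t).\tag{A.1}$$

The first expression is holomorphic off $\operatorname{supp}\mu$ and satisfies $\beta(\bar z)=\overline{\beta(z)}$. The last shows that $\operatorname{Im}\beta\le0$ on $\mathbb C^+$ and $|\beta(\mathrm iy)|\le1$. We use three classical facts.

**(F1)** [MP67, BS10] The law $\mu$ is weakly continuous in $(\gamma,\nu)$. On $\mathbb C^+$,

$$m(z)=\int\frac{d\nu(\lambda)}{\beta(z)\lambda-z},\qquad\text{equivalently}\qquad \beta(z)\Big(1+\gamma\int\frac{\lambda\,d\nu(\lambda)}{\beta(z)\lambda-z}\Big)=1.\tag{A.2}$$

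**(F2)** [SC95, Theorems 4.1 and 4.2] The function $\tilde m$ maps $\mathbb R\setminus\operatorname{supp}\tilde\mu$ bijectively onto $\{s\in\mathbb R\setminus\mathcal T:z'(s)>0\}$. Its inverse is $z(\cdot)$.

**(F3)** Let $a=(1-\sqrt\gamma)_+^2\min\operatorname{supp}\nu$. Then $\operatorname{supp}\mu\subset[a,\infty)$, and $0\in\operatorname{supp}\mu$ if $a=0$.

To see (F3), realize $\mu$ as the limit spectral law of $V^{1/2}WV^{1/2}$, where $W$ is white Wishart and $V$ has spectrum in $\operatorname{supp}\nu$. The $j$-th ordered eigenvalue of this matrix lies between $\lambda_{\min}(W)\lambda_{\min}(V)$ and $\min\{\|W\|\lambda_j(V),\|V\|\lambda_j(W)\}$. The claim then follows from the limits of the spectral law and extreme eigenvalues of $W$ [BS10].

**Lemma 6.** *Under Assumption 3, $z_{N,0}\to z$ and $z_{N,0}'\to z'$ locally uniformly on $\mathbb R\setminus\mathcal T$. Each compact subset of $\mathbb C\setminus\operatorname{supp}\mu$ is at distance at least some $c>0$ from $\operatorname{supp}\mu_{N,0}$ for large $N$. On such a set, the Stieltjes transform $m_{N,0}$ converges uniformly to $m$.*

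**Proof.** For $s$ in a compact subset of $\mathbb R\setminus\mathcal T$ and $\lambda$ near $\operatorname{supp}\nu$, the quantity $|1+\lambda s|$ is bounded below. This gives the first claim.

For the second, it suffices to find, for each real $x\notin\operatorname{supp}\mu$, a neighborhood that eventually misses $\operatorname{supp}\mu_{N,0}$. If $x=0$, apply (F3) to $\mu$ and $\mu_{N,0}$. Otherwise, (F2) gives $x=z(s)$ with $z'(s)>0$. On a small fixed interval around $s$, we eventually have $z_{N,0}'>0$, and its image under $z_{N,0}$ contains a fixed neighborhood of $x$. By (F2), this image misses $\operatorname{supp}\tilde\mu_{N,0}$.

The last claim follows from the second and the weak convergence $\mu_{N,0}\to\mu$. ∎

## B Analysis of the resolvent

Assumption 2 is in force. Let $\beta$ be the function (A.1) of any deformed Marchenko–Pastur law, and let $S$ be a deterministic real symmetric matrix. Both may depend on $N$. Only Theorem 4(c) needs $S\ne0$. Put

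$$R(z)=(S+K-zI)^{-1},\qquad M(z)=(S+\beta(z)\Sigma-zI)^{-1}.$$

**Definition 7.** Fix $\varepsilon,C_0>0$. A point $z_0\in\mathbb C$ is *regular* if, on the disc $|z-z_0|<\varepsilon$, the function $\beta$ is holomorphic, $M$ exists, and

$$|\beta(z)|\le C_0,\qquad \|M(z)\|\le C_0,\qquad \Big|\beta(z)\Big(1+\frac1N\operatorname{Tr}\Sigma M(z)\Big)-1\Big|\le\frac{C_0}N.\tag{B.1}$$

**Proposition 8.** *Uniformly over regular $z_0$ and deterministic $A\in\mathbb C^{n\times n}$,*
$$\|R(z_0)\|\le4/\varepsilon\ \text{ w.h.p.},\qquad \operatorname{Tr}A\big(R(z_0)-M(z_0)\big)\prec N^{-1/2}\|A\|_F.$$

The first bound excludes eigenvalues of $S+K$ from the open disc of radius $\varepsilon/4$ about $z_0$. By a finite covering, a set of regular points of bounded diameter w.h.p. contains no eigenvalue.

For the proof, define for $0\le k\le N$

$$H_k(z)=S+\frac1N\sum_{j\le k}g_jg_j^\top+\Big(1-\frac kN\Big)\beta(z)\Sigma-zI,\qquad R_k(z)=H_k(z)^{-1}.$$

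Thus $R_0=M$ and $R_N=R$.

### B.1 The trace controls the Schatten 4-norm

**Lemma 9.** *Let $H(z)=Y+\beta(z)V-zI$, where $Y,V$ are real symmetric and $V\succeq0$. Then $H(z)$ is invertible on $\mathbb C^+$. For each unit $e\in\mathbb C^n$, the function $e^*H(z)^{-1}e$ is the Stieltjes transform of a probability measure. Moreover:*

*(a) Suppose $\beta$ is holomorphic and $H$ is invertible at each point of an open, possibly empty, real interval $J$. Then $\|H(z)^{-1}\|\le1/\operatorname{dist}(z,\mathbb R\setminus J)$ for $z\in\mathbb C^+$.*

*(b) For $z_1=x+\mathrm i\eta$ and $z_2=x+2\mathrm i\eta$ in $\mathbb C^+$,*
$$\max_{j=1,2}\|H(z_j)^{-1}\|_4^4\le\eta^{-3}\operatorname{Im}\operatorname{Tr}\big[2H(z_1)^{-1}-H(z_2)^{-1}\big].$$

**Proof.** Since $\operatorname{Im}\beta\le0$, every $y\in\mathbb C^n$ satisfies $-\operatorname{Im}(y^*H(z)y)\ge\|y\|^2\operatorname{Im}z$. So $H(z)$ is invertible. Let $f(z)=e^*H(z)^{-1}e$. The choice $y=H(z)^{-1}e$ gives $\operatorname{Im}f(z)\ge\|H(z)^{-1}e\|^2\operatorname{Im}z$.

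Thus $f$ maps $\mathbb C^+$ holomorphically into itself. Also $-\mathrm itf(\mathrm it)\to1$ as $t\to\infty$, because $|\beta(\mathrm it)|\le1$. By Nevanlinna's theorem, $f$ is the Stieltjes transform of a probability measure $\rho_e$. Hence

$$\|H(z)^{-1}e\|^2\le\frac{\operatorname{Im}f(z)}{\operatorname{Im}z}=\int\frac{d\rho_e(t)}{|t-z|^2}.\tag{B.2}$$

In (a), $f$ extends continuously to $J$ with real values. Stieltjes inversion gives $\rho_e(J)=0$, and (B.2) gives the claim.

For (b), the inequalities $|t-z_1|\le|t-z_2|\le2|t-z_1|$ imply

$$\operatorname{Im}\Big[\frac2{t-z_1}-\frac1{t-z_2}\Big]=\frac{6\eta^3}{|t-z_1|^2|t-z_2|^2}\ge\frac{\eta^3}{|t-z_j|^4}\qquad(j=1,2).$$

By (B.2) and Jensen's inequality,

$$\|H(z_j)^{-1}e\|^4\le\int\frac{d\rho_e(t)}{|t-z_j|^4}\le\eta^{-3}\operatorname{Im}\big[2f(z_1)-f(z_2)\big].$$

Sum this over an orthonormal basis of right singular vectors $e$ of $H(z_j)^{-1}$. ∎

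### B.2 The Schatten 4-norm controls the trace

**Lemma 10.** *Fix a constant $C_1$. Let $z\in\mathbb C^+$ satisfy (B.1), and let $A$ and $\Phi>0$ be deterministic. Let $T\le N$ be a stopping time such that, at this $z$,*
$$\|R_k\|_4^4\le C_1N\quad\text{and}\quad\|R_kAR_k\|_F\le\Phi\qquad\text{for all }k<T.$$
*Then $\operatorname{Tr}A(R_T-M)\prec N^{-1/2}\Phi$, uniformly in $z,A,\Phi,T$.*

**Proof.** Put $\Lambda_k=|\operatorname{Tr}\Sigma(R_k-M)|$. Since $\|R_k\Sigma R_k\|_F\le\|\Sigma\|\,\|R_k\|_4^2$, the hypothesis also holds with $(\Sigma,C\sqrt N)$ in place of $(A,\Phi)$.

*One step.* Work on the event $\{k\le T\}\in\mathcal F_{k-1}$. We first remove $\beta\Sigma/N$ and then add $g_kg_k^\top/N$. Let

$$Q_k=(H_{k-1}-\beta\Sigma/N)^{-1},\qquad B_k=Q_kAQ_k.$$

These matrices are $\mathcal F_{k-1}$-measurable. We have $\|R_{k-1}\|\le CN^{1/4}$ and

$$Q_k=(I-\beta R_{k-1}\Sigma/N)^{-1}R_{k-1}=R_{k-1}(I-\beta\Sigma R_{k-1}/N)^{-1},$$

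where both inverted factors have norm at most 2. Therefore

$$\|R_{k-1}\|_F+\|Q_k\|_F\le C\sqrt N,\qquad \|B_k\|_F\le4\Phi,\qquad |\operatorname{Tr}\Sigma B_k|\le C\sqrt N\,\Phi.\tag{B.3}$$

The resolvent identity gives

$$Q_k-R_{k-1}=\frac\beta NQ_k\Sigma R_{k-1}=\frac\beta NQ_k\Sigma Q_k-\frac{\beta^2}{N^2}Q_k\Sigma R_{k-1}\Sigma Q_k.$$

By (B.3), it follows that

$$|\operatorname{Tr}\Sigma(Q_k-R_{k-1})|\le C,\qquad \operatorname{Tr}A(Q_k-R_{k-1})=\frac\beta N\operatorname{Tr}\Sigma B_k+O(N^{-3/2}\Phi).\tag{B.4}$$

Next define

$$\theta_k=\beta\Big(1+\frac1N\operatorname{Tr}\Sigma Q_k\Big)-1,\qquad \zeta_k=\theta_k+\frac\beta Nq_k(Q_k).$$

By (B.1) and (B.4), we have $\beta\ne0$ and $|\theta_k|\le C(1+\Lambda_{k-1})/N$. Since $1+\zeta_k=\beta(1+g_k^\top Q_kg_k/N)$, the Sherman–Morrison formula reads

$$\operatorname{Tr}A(R_k-Q_k)=-\frac\beta N\cdot\frac{\operatorname{Tr}\Sigma B_k+q_k(B_k)}{1+\zeta_k}.$$

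When we add (B.4), the leading terms cancel:

$$\operatorname{Tr}A(R_k-R_{k-1})=\frac\beta N\cdot\frac{q_k(B_k')+\theta_k\operatorname{Tr}\Sigma B_k}{1+\zeta_k}+O(N^{-3/2}\Phi).\tag{B.5}$$

Here $B_k'=\frac\beta N(\operatorname{Tr}\Sigma B_k)Q_k-B_k$ is $\mathcal F_{k-1}$-measurable, and $\|B_k'\|_F\le C\Phi$ by (B.3).

*Summation.* Fix $\kappa\in(0,1/4)$. Apply Lemma 5 to $Q_k\mathbf 1_{k\le T}$ and $B_k'\mathbf 1_{k\le T}$, suitably normalized. W.h.p., for all $k\le T$,

$$|q_k(Q_k)|\le N^{1/2+\kappa},\qquad |q_k(B_k')|\le N^\kappa\Phi,\qquad \Big|\sum_{j\le k}q_j(B_j')\Big|\le N^{1/2+\kappa}\Phi.$$

Work on this event, intersected with the corresponding event for $(\Sigma,C\sqrt N)$. If $\Lambda_{k-1}\le\sqrt N$, then $|\zeta_k|\le CN^{-1/2+\kappa}$, and (B.5) becomes

$$\operatorname{Tr}A(R_k-R_{k-1})=\frac\beta Nq_k(B_k')+O\big(N^{-3/2}\Phi\,(N^{2\kappa}+\Lambda_{k-1})\big).$$

So, whenever $k\le T$ and $\Lambda_j\le\sqrt N$ for all $j<k$,

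$$|\operatorname{Tr}A(R_k-M)|\le\frac{C\Phi}{\sqrt N}\Big(N^{2\kappa}+\frac1N\sum_{j<k}\Lambda_j\Big).\tag{B.6}$$

For the pair $(\Sigma,C\sqrt N)$, this says $\Lambda_k\le C(N^{2\kappa}+N^{-1}\sum_{j<k}\Lambda_j)$. Starting from $\Lambda_0=0$, induction gives

$$\Lambda_k\le CN^{2\kappa}(1+C/N)^k\le Ce^CN^{2\kappa}\le\sqrt N\qquad(k\le T).$$

Hence (B.6) applies at $k=T$, and its right side is $O(N^{-1/2+2\kappa}\Phi)$. As $\kappa$ is arbitrarily small, the lemma follows. ∎

### B.3 No outliers and the deterministic equivalent

**Proof of Proposition 8.** By conjugation we may assume $\operatorname{Im}z_0\ge0$. We first show that w.h.p.

$$\|R_k(z_0+\mathrm iy)\|\le4/\varepsilon\qquad\text{for all }k\le N\text{ and }y>0.\tag{B.7}$$

If $\operatorname{Im}z_0\ge\varepsilon/4$, this is Lemma 9(a) with $J=\emptyset$. Otherwise let $J=\operatorname{Re}z_0+(-\varepsilon/4,\varepsilon/4)$. Fix $x\in J$, and put

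$$\eta=N^{-2/7},\qquad z_1=x+\mathrm i\eta,\qquad z_2=x+2\mathrm i\eta.$$

On the disc of radius $\varepsilon/2$ about $x$, the function $\operatorname{Tr}M$ is holomorphic, bounded by $C_0n$, and real at real points. Its Taylor expansion gives $\operatorname{Im}\operatorname{Tr}M(x+\mathrm iy)=y\operatorname{Tr}M'(x)+O(Ny^3)$ for $0<y\le\varepsilon/4$. Hence, for a constant $C_2$,

$$\eta^{-3}\operatorname{Im}\operatorname{Tr}\big[2M(z_1)-M(z_2)\big]\le C_2N.$$

Let $T$ be the first $k$ with $\max_j\|R_k(z_j)\|_4^4>2C_2N$, and let $T=N$ if there is none. Lemma 10, with $A=I$ and $\Phi=\sqrt{2C_2N}$, gives $\operatorname{Tr}(R_T(z_j)-M(z_j))\prec1$ for $j=1,2$. By Lemma 9(b),

$$\max_j\|R_T(z_j)\|_4^4\le C_2N+O_\prec(N^{6/7}).$$

So w.h.p. the threshold is not exceeded at time $T$, which means that it is never exceeded.

On this event, $\|R_k(z_1)\|\le CN^{1/4}$ for all $k$. For real $x'$ with $|x'-x|\le\eta$, Cauchy's estimate for $\beta'$ gives $\|H_k(x')-H_k(z_1)\|\le C\eta$. Since $\eta N^{1/4}\to0$, the matrix $H_k(x')$ is invertible. A union bound over an $\eta$-net of $J$ shows that w.h.p. every $H_k$ is invertible on all of $J$. Lemma 9(a) now gives (B.7).

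Taking $k=N$ and $y\downarrow0$ in (B.7) proves the first claim.

For the second, put $z=z_0+\mathrm i/N$. Let $T$ now be the first $k$ with $\|R_k(z)\|>4/\varepsilon$, or $N$ if there is none. By (B.7), $T=N$ w.h.p. Lemma 10 with $\Phi=16\varepsilon^{-2}\|A\|_F$ gives the required estimate at $z$. Moving from $z$ to $z_0$ changes $R$ and $M$ by $O(1/N)$ in operator norm, w.h.p. It therefore changes the trace by $O(N^{-1/2}\|A\|_F)$. ∎

To verify (B.1), we use the following bound. If $\nu$ has finite support and $\mu,\beta$ are attached to $(\gamma,\nu)$, then

$$|\beta(z)\lambda-z|\ge\operatorname{dist}(z,\operatorname{supp}\mu)\qquad(\lambda\in\operatorname{supp}\nu,\ z\notin\operatorname{supp}\mu).\tag{B.8}$$

Indeed, by Lemma 9 in dimension one, $(\beta(z)\lambda-z)^{-1}$ is the Stieltjes transform of a probability measure $\rho_\lambda$. By (A.2), $\mu=\sum_\lambda\nu(\{\lambda\})\rho_\lambda$, so $\operatorname{supp}\rho_\lambda\subset\operatorname{supp}\mu$. This proves (B.8) on $\mathbb C^+$. By conjugation and continuity, both (B.8) and (A.2) extend to $\mathbb C\setminus\operatorname{supp}\mu$.

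**Proof of Theorem 3.** Take $S=0$ and the function $\beta$ of $\mu_N$. By (A.1), (A.2) and (B.8), all points of bounded modulus at distance at least $\varepsilon$ from $\operatorname{supp}\mu_N$ are regular, with radius $\varepsilon/2$ and a common $C_0$. Proposition 8 and Assumption 2(b) give the first two claims. For the last, take $A=I$ and use $n^{-1}\operatorname{Tr}M=m_N$. ∎

## C Analysis of spiked eigenstructure

Assumptions 2 and 3 are in force. For $i\in\mathcal I$, (F2) gives $x_i\notin\operatorname{supp}\tilde\mu$ and $\tilde m(x_i)=-1/\lambda_i<0$. So the $x_i$ are distinct, and they are positive because $\tilde\mu$ is supported on $[0,\infty)$. Also $\varphi(-1/\lambda_i)=z'(-1/\lambda_i)/(\lambda_ix_i)>0$. Lemma 6 gives $x_{N,i}\to x_i$ and $\varphi_{N,i}\to\varphi(-1/\lambda_i)$.

### C.1 Poles of the deterministic equivalent

Take $S=0$, and let $\beta$ be the function (A.1) of the bulk law $\mu_{N,0}$. Then

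$$M(z)=\sum_{j=1}^n\frac{v_jv_j^\top}{h_j(z)},\qquad h_j(z)=\beta(z)\lambda_j(\Sigma)-z.$$

Let $\Omega=\mathbb C\setminus(\operatorname{supp}\mu\cup\{x_i:i\in\mathcal I\})$. Choose $\varepsilon$ so that the $x_i$ are more than $4\varepsilon$ from each other and from $\operatorname{supp}\mu\cup\{0\}$. Let $\Gamma_i$ be the positively oriented circle of radius $\varepsilon$ about $x_i$.

**Lemma 11.** *All points of a fixed compact subset of $\Omega$ are regular, with common constants, for large $N$. If $f$ is holomorphic on and inside $\Gamma_i$, then*

$$-\frac1{2\pi\mathrm i}\oint_{\Gamma_i}f(z)M(z)\,dz=f(x_{N,i})\,\varphi_{N,i}\,v_iv_i^\top.\tag{C.1}$$

**Proof.** Work on a compact subset of $\mathbb C\setminus\operatorname{supp}\mu$. By Lemma 6 and (B.8), $|\beta|\le C$ and $|h_j|\ge c$ for all $j>r$.

For $j\le r$, the function $h_j$ converges uniformly. At $z\ne0$, its limit is $-z(1+\lambda_j\tilde m(z))$. A zero of this limit must be real, and then (F2) forces $j\in\mathcal I$ and $z=x_j$. If $0\notin\operatorname{supp}\mu$, the limit at $0$ is $(1-\gamma)\lambda_j$, which is nonzero by (F3).

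Thus $\|M\|\le C$ on compact subsets of $\Omega$. By (A.2),

$$\beta\Big(1+\frac1N\operatorname{Tr}\Sigma M\Big)-1=\frac\beta N\sum_{j\le r}\frac{\lambda_j(\Sigma)}{h_j}=O(1/N)$$

on such sets. Applying this to a compact neighborhood of the given set proves regularity.

The same bounds show that only $h_i$ can vanish inside $\Gamma_i$. There $h_i(z)=-z(1+\lambda_i(\Sigma)\tilde m_{N,0}(z))$. By (F2), its only zero is $x_{N,i}$, and

$$h_i'(x_{N,i})=-\frac{x_{N,i}\,\lambda_i(\Sigma)}{z_{N,0}'(-1/\lambda_i(\Sigma))}=-\frac1{\varphi_{N,i}}.$$

The residue theorem gives (C.1). ∎

Proposition 8 now applies on compact subsets of $\Omega$. In particular, $A=I$ gives $n^{-1}\operatorname{Tr}R(z)-m_{N,0}(z)\prec1/N$ for fixed $z\in\mathbb C^+$. Hence

$$\text{the eigenvalue distribution of }K\text{ converges weakly to }\mu\text{ a.s.}\tag{C.2}$$

### C.2 Outlier eigenvalues and eigenvectors

**Proof of Theorem 4(a,b).** By Proposition 8 and Assumption 2(b), w.h.p. each eigenvalue of $K$ outside $\operatorname{supp}\mu+(-\varepsilon,\varepsilon)$ is within $\varepsilon/2$ of some $x_i$.

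Fix $i\in\mathcal I$, and let $U$ have columns $(v_j)_{j\ne i}$. The vectors $U^\top g_k$ satisfy Assumptions 2 and 3 with the $i$-th spike deleted. The preceding sentence, applied to them, shows that w.h.p. $U^\top KU$ has no eigenvalue in $[x_i-\varepsilon,x_i+\varepsilon]$. By Cauchy interlacing, $K$ has at most one there, counted with multiplicity. So the spectral projection

$$P=-\frac1{2\pi\mathrm i}\oint_{\Gamma_i}R(z)\,dz$$

has rank at most one.

Proposition 8 with $A=v_iv^\top$ gives $v^\top(R-M)v_i\prec N^{-1/2}$ at each point of $\Gamma_i$. This function is w.h.p. $C$-Lipschitz on $\Gamma_i$. A union bound over $N$ equally spaced points therefore gives the same estimate for its supremum. Integrating against $f(z)=1$ and $f(z)=z-x_{N,i}$, we obtain from (C.1)

$$v^\top Pv_i=\varphi_{N,i}\,v^\top v_i+O_\prec(N^{-1/2}),\qquad v_i^\top(K-x_{N,i}I)Pv_i\prec N^{-1/2}.\tag{C.3}$$

The first estimate with $v=v_i$ shows that $P\ne0$ w.h.p. So there is exactly one eigenvalue $\hat\lambda_i$ inside $\Gamma_i$, we have $P=\hat v_i\hat v_i^\top$, and

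$$|v_i^\top\hat v_i|=\sqrt{\varphi_{N,i}}+O_\prec(N^{-1/2}).\tag{C.4}$$

This quantity is bounded below w.h.p. Dividing the second estimate of (C.3) by its square proves (a). Taking absolute values in the first estimate and dividing by (C.4) proves (b). The almost sure limits follow from a union bound over $v=v_j$ and the Borel–Cantelli lemma. ∎

**Proof of Theorem 4(c).** We apply Proposition 8 to the vectors $(u_k,g_k)$, whose second moment we call $\widetilde\Sigma$. Keep the same $\beta$, and take $S=\operatorname{diag}(\alpha,0,\dots,0)$ for a real constant $\alpha$. The matrices to be compared are

$$\widetilde R=\begin{pmatrix}\alpha+\|u\|^2-z&u^\top G\\G^\top u&K-zI\end{pmatrix}^{-1},\qquad \widetilde M=\begin{pmatrix}\alpha+\beta\,\mathbb Eu_k^2-z&\beta w^\top\\\beta w&\beta\Sigma-zI\end{pmatrix}^{-1}.$$

Block inversion gives

$$\widetilde M=\begin{pmatrix}0&0\\0&M\end{pmatrix}+\frac{yy^\top}s,\qquad y=\begin{pmatrix}1\\-\beta Mw\end{pmatrix},\qquad s=\alpha+\beta\,\mathbb Eu_k^2-z-\beta^2w^\top Mw.$$

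The quantities $\mathbb Eu_k^2$ and $\|w\|$ are at most $\|\widetilde\Sigma\|\le C$. Also $\beta$ and $M$ are bounded on a fixed neighborhood of $\Gamma_i$. For a large fixed $\alpha$, we thus have $1\le|s|\le C$ on that neighborhood. There $\|\widetilde M\|\le C$ and $\operatorname{Tr}\widetilde\Sigma\widetilde M=\operatorname{Tr}\Sigma M+O(1)$. So the points of $\Gamma_i$ are regular for the enlarged model.

The first row of $\widetilde M$ is $s^{-1}(1,-\beta w^\top M)$. The first row of $\widetilde R$ is $\widetilde R_{11}(1,-u^\top GR)$. By Proposition 8, these rows agree up to $O_\prec(N^{-1/2})$ when tested against $(1,0)$ and against $(0,v_i)$. Taking the ratio gives

$$u^\top GR(z)v_i=\beta(z)\,w^\top M(z)v_i+O_\prec(N^{-1/2})\qquad(z\in\Gamma_i).$$

Both sides are w.h.p. $C$-Lipschitz on $\Gamma_i$, because $\|[u,G]\|\le C$ w.h.p. Integrate as before, using (C.1) with $f=\beta$ and the identity $\beta(x_{N,i})=x_{N,i}/\lambda_i(\Sigma)$. This yields

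$$(u^\top G\hat v_i)(\hat v_i^\top v_i)=\frac{x_{N,i}\,\varphi_{N,i}}{\lambda_i(\Sigma)}\,w^\top v_i+O_\prec(N^{-1/2}).$$

Finally, $G\hat v_i=\pm\hat\lambda_i^{1/2}\hat u_i$. By part (a) and (C.4), $\hat\lambda_i^{1/2}|\hat v_i^\top v_i|=\sqrt{x_{N,i}\varphi_{N,i}}+O_\prec(N^{-1/2})$. Taking absolute values and dividing by this quantity proves (c). ∎

## D Proofs for signal propagation in deep NNs

### D.1 One hidden layer

**Lemma 12.** *Let $X=[\mathbf x_1,\dots,\mathbf x_n]$ be deterministic, with $\|X\|\le C$ and $\tau:=\max_{a,b}|(X^\top X-I)_{ab}|=o(n^{-1/3})$. Let $\sigma$ satisfy Assumption 1(c), and let $N\asymp n$. Put $g_k=\sigma(X^\top\mathbf w_k)$ for independent standard Gaussian vectors $\mathbf w_1,\dots,\mathbf w_N$. Then Assumption 2 holds, and*

$$\|\Sigma-b_\sigma^2X^\top X-(1-b_\sigma^2)I\|\to0,\qquad \max_{a,b}|(K-I)_{ab}|\le C\tau+n^{-2/5}\ \text{ w.h.p.}$$

**Proof.** Let $c_p(t)$ be the $p$-th coefficient of $\xi\mapsto\sigma(t\xi)$ in the orthonormal Hermite basis. By Parseval's identity and the Lipschitz bound on $\sigma$,

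$$\sum_pc_p(1)^2=1,\qquad \sum_p\big(c_p(t)-c_p(1)\big)^2\le C(t-1)^2.$$

We have $c_0(1)=0$, and Gaussian integration by parts gives $c_1(1)=b_\sigma$ and $c_0'(1)=\sqrt2\,c_2(1)=\mathbb E\sigma''(\xi)=0$. Since $\sigma''$ is bounded, $c_0(t)=O((t-1)^2)$.

Put $t_a=\|\mathbf x_a\|=1+O(\tau)$. Mehler's formula gives

$$\Sigma_{ab}=\sum_{p\ge0}c_p(t_a)c_p(t_b)\Big(\frac{\mathbf x_a^\top\mathbf x_b}{t_at_b}\Big)^p.$$

Thus $\Sigma_{aa}=1+O(\tau)$. For $a\ne b$, the terms $p=0,2$ are $O(\tau^4)$, and the terms $p\ge3$ sum to $O(\tau^3)$. Let $\Delta=\operatorname{diag}(c_1(t_a)/t_a)$, so that $\|\Delta-b_\sigma I\|=O(\tau)$. Then

$$\|\Sigma-\Delta X^\top X\Delta-(1-b_\sigma^2)I\|\le C(\tau+n\tau^3)\to0.$$

This proves the approximation of $\Sigma$ and Assumption 2(a).

The map $\mathbf w\mapsto g=\sigma(X^\top\mathbf w)$ is $C$-Lipschitz. We use the Gaussian inequality $\|F-\mathbb EF\|_{L^p}\le C_p\|\nabla F\|_{L^p}$ [Pis86]. For real symmetric $A$, the function $\|Ag\|$ is $C\|A\|$-Lipschitz and has mean at most $C\|A\|_F$. Its $L^p$ norm is thus at most $C_p\|A\|_F$. Since $\|\nabla(g^\top Ag)\|\le C\|Ag\|$, we also get $\|q_k(A)\|_{L^p}\le C_p\|A\|_F$. A general $A$ reduces to this case by symmetrizing its real and imaginary parts. This proves Assumption 2(c), and $A=I$ gives 2(d).

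For a unit vector $v$, the norm $\|Gv\|$ is a $CN^{-1/2}$-Lipschitz function of $(\mathbf w_1,\dots,\mathbf w_N)$, with mean at most $C$. Gaussian concentration gives $\mathbb P(\|Gv\|>C+t)\le e^{-cNt^2}$. A union bound over a $1/2$-net of the sphere, of size at most $5^n$, proves Assumption 2(b).

Finally, the entries of $\Sigma-I$ are $O(\tau)$, and Lemma 5 gives $(K-\Sigma)_{ab}=N^{-1}\sum_kq_k(e_ae_b^\top)\prec N^{-1/2}$. ∎

### D.2 Multiple layers

**Proof of Theorem 2.** Suppose that, almost surely, $K_{\ell-1}$ is spiked as in part (b) and $\max_{a,b}|(K_{\ell-1}-I)_{ab}|=o(n^{-1/3})$. For $\ell=1$, this is Assumption 1(b).

Condition on $(v,X_{\ell-1})$, and apply Lemma 12 with $X=X_{\ell-1}$ and $N=d_\ell$, so that $K=K_\ell$. We have $0<b_\sigma^2\le1$. By Weyl's inequality, $\Sigma$ is therefore spiked with bulk $\nu_{\ell-1}$ and spikes $\{-1/s_{i,\ell-1}:i\in\mathcal I_{\ell-1}\}$. In particular, each $s_{i,\ell-1}$ lies in the domain of $z_\ell$. These spikes are simple and isolated, so the corresponding eigenvectors of $\Sigma$ are $\pm\hat v_{i,\ell-1}+o(1)$.

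Theorem 4(a,b), together with (C.2) and the Borel–Cantelli lemma, now gives parts (a) and (b) at layer $\ell$. It also gives

$$|v^\top\hat v_{i,\ell}|^2-\varphi_\ell(s_{i,\ell-1})\,|v^\top\hat v_{i,\ell-1}|^2\to0\quad\text{a.s.}\qquad(i\in\mathcal I_\ell).$$

The last bound of Lemma 12 shows that $\max_{a,b}|(K_\ell-I)_{ab}|=o(n^{-1/3})$ a.s., which completes the induction. Iterating the displayed relation proves (c). ∎
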